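# Understanding and Tuning Joint Sinkhorn for Conditional Simulation: Minimax Rates in Any Response Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional generative models are now common in Bayesian inference and inverse problems, where the object to be generated often has very high dimension. One way to learn them is to solve a single entropic transport problem between joint samples, with a cost that down-weights the response. This estimator has been analyzed only through Gaussian calculations, and its consistency was left open. In this paper, we give a nonparametric analysis. We first prove an *error decomposition theorem* that holds for arbitrary covariates and arbitrary bounded responses in a Hilbert space. Suppose the conditional laws are $s$-Hölder in Wasserstein distance and the covariate has dimension $p$. A suitably tuned estimator then learns the conditional entropic map with squared error $O(n^{-2s/(2s+p)})$. Neither the exponent nor the constant depends on the dimension of the response, and no density is assumed. We show that this rate is minimax optimal and that the exponential dependence of the constant on the inverse temperature is unavoidable. Finally, for finite-dimensional responses, we give distribution-free parameter choices under which the estimator converges to the conditional Brenier map for every bounded target.

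## 1 Introduction

Many tasks in machine learning ask for samples of a response given a covariate, when only joint samples are available. Examples include simulation-based inference, filtering and image restoration. Measure transport offers a natural approach: for each covariate value, learn a transport from a reference law to the conditional law of the response (Carlier et al., 2016; Hosseini et al., 2025). With a continuous covariate, however, each of these problems comes with at most one observation. A common remedy is to solve one problem between the *joint* distributions and to multiply the cost of moving the response by a small weight $t$. The device goes back to Carlier et al. (2010), and it is used in recent conditional flow matching methods (Kerrigan et al., 2024; Chemseddine et al., 2025).

Much less is known about its statistical behavior. Baptista et al. (2025a) proposed to solve the joint problem by Sinkhorn's algorithm with regularization $\varepsilon$, which gives a scalable estimator that can be evaluated at new points. For Gaussian measures, they computed its population bias, suggested the rule $\varepsilon\asymp t^2$, and proved the rate $n^{-2/3}$ for a parametric plug-in substitute. They left open the consistency of the Sinkhorn estimator itself, its sample complexity, and its tuning outside the Gaussian case.

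General results on entropic transport do not give the right rate here. Conditioning requires $\varepsilon\to0$. The dimension-free bounds then grow exponentially in $1/\varepsilon$ (Rigollet and Stromme, 2022), while the polynomial bounds have exponents that grow with the dimension of the joint data (Genevay et al., 2019; Stromme, 2023).

**Our Contributions.** We answer these questions for bounded responses. The two parameters act through a *bandwidth* $h=\sqrt\varepsilon$ and a *temperature* $\theta=\varepsilon/t$. We first decompose the error into the distance between the two covariate samples, a smoothing bias, and a variance of order $1/(nh^p)$. At every fixed temperature, this yields the rate $n^{-2s/(2s+p)}$ for the conditional entropic map. The covariate law is arbitrary, and the conditional laws may be discrete, multimodal or infinite-dimensional.

We then prove a matching lower bound. It also shows that no estimator can avoid a constant exponential in $1/\theta$ without paying for the dimension. Lastly, we let $\theta\to0$ and prove consistency for the conditional Brenier map, with no regularity assumption on the target or on the map. We do not claim a rate in this last regime.

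## 2 Preliminaries

**Notation.** Covariates lie in $\mathcal Y$ and responses in $\mathcal X$. We write $|\cdot|$ for Euclidean and Hilbert norms, and $W_1,W_2$ for the Wasserstein distances. An $n\times n$ nonnegative matrix is a *coupling* if all its row and column sums equal $1/n$. For a nonnegative matrix $P$ and a positive matrix $R$, let
$$D(P\|R)=\sum_{i,j}\Big(P_{ij}\log\frac{P_{ij}}{R_{ij}}-P_{ij}+R_{ij}\Big).$$
The symbol $K$ denotes a quantity bounded by $Ce^{C/\theta}$ for an absolute constant $C$. The symbols $C_p,c_p$ denote positive constants that depend only on $p$. All of these may change from line to line.

**Assumption 2.1.** $\mathcal Y=[0,1]^p$, and $\mathcal X$ is the closed unit ball of a separable Hilbert space $\mathbb H$.

**Problem Setup.** Let $\alpha,\beta$ be probability measures on $\mathcal X$ and let $\theta>0$. The minimizer of $\int\frac12|x-x'|^2d\pi+\theta\,\mathrm{KL}(\pi\|\alpha\otimes\beta)$ over transport plans has a density of the form
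$$r_{\alpha,\beta}(x,x')=\exp\big(f(x)+g(x')+\langle x,x'\rangle/\theta\big)$$
with respect to $\alpha\otimes\beta$, and it is the only plan of this form. The potentials can be defined on all of $\mathcal X$ so that
$$\int r_{\alpha,\beta}(x,\cdot)\,d\beta=\int r_{\alpha,\beta}(\cdot,x')\,d\alpha=1\qquad\text{for all }x,x'\in\mathcal X.\tag{1}$$
They are then unique once we require $g(0)=0$, as we always do. See Nutz (2021) for these facts.

Let $y\mapsto\mu_y$ (the reference) and $y\mapsto\nu_y$ (the target) be Markov kernels from $\mathcal Y$ to $\mathcal X$. Write $(f_y,g_y)$ for the potentials of $(\mu_y,\nu_y)$.

**Definition 2.1.** The *conditional entropic map* at temperature $\theta$ is
$$T_\theta(y,x)=\int x'\,r_{\mu_y,\nu_y}(x,x')\,d\nu_y(x').$$

We measure how the kernels vary by $\Delta(y,y')=W_1(\mu_y,\mu_{y'})+W_1(\nu_y,\nu_{y'})$. Note that $\Delta\le4$.

**Definition 2.2.** Let $s\in(0,1]$, $L>0$, and let $\eta\ge0$ be a bounded measurable function. The kernels are *$(s,L,\eta)$-regular* if
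$$\Delta(y,y')\le L|y-y'|^s+\eta(y)+\eta(y')\qquad\text{for all }y,y'.$$
They are *$(s,L)$-Hölder* if this holds with $\eta=0$.

The slack $\eta$ will let us treat kernels that are merely measurable.

We observe $(Y_i,X_i)_{i\le n}$ and $(Y'_j,X'_j)_{j\le n}$. Given all the covariates, the responses are independent, with $X_i\sim\mu_{Y_i}$ and $X'_j\sim\nu_{Y'_j}$. We consider two designs:

- *Fixed design:* the covariates are arbitrary points of $\mathcal Y$.
- *Random design:* each of the two covariate lists is i.i.d. from a law $\rho$, and the lists may depend on each other in any way.

Let $W$ be the $W_2$ distance between the empirical measures of the two covariate lists. The covariates are *shared* if $Y_i=Y_i'$ for all $i$, in which case $W=0$. A user who generates the reference sample can always arrange this.

The estimator of Baptista et al. (2025a) solves entropic transport between the two samples, with cost $\frac12|y-y'|^2+\frac t2|x-x'|^2$ and regularization $\varepsilon$. Put
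$$h=\sqrt\varepsilon,\qquad\theta=\varepsilon/t,\qquad k_j(y)=\exp\big(-|y-Y_j'|^2/(2h^2)\big).$$
The solution is the unique coupling of the form $\widehat P_{ij}=\hat a_i\hat b_j\,k_j(Y_i)\,e^{\langle X_i,X_j'\rangle/\theta}$. The response block of their estimator is
$$\widehat T(y,x)=\frac{\sum_j\hat b_jk_j(y)\,e^{\langle x,X_j'\rangle/\theta}\,X_j'}{\sum_j\hat b_jk_j(y)\,e^{\langle x,X_j'\rangle/\theta}}.\tag{2}$$
We analyze (2) without modification. Its error at a covariate $y$ is
$$\mathrm{Err}(y)=\sup_{x\in\mathcal X}|\widehat T(y,x)-T_\theta(y,x)|^2 .$$

## 3 Main Results

We begin by describing the joint Sinkhorn plan. This leads to the error decomposition at the observed covariates, which we then extend to new covariates. We use these bounds to tune the estimator, and we prove that the resulting rate is optimal. All proofs are in the appendix.

### 3.1 Bounds on the Joint Plan and the Estimation Error

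Our starting point is the stability of the potentials. Results of this kind are known (Deligiannidis et al., 2024; Carlier et al., 2024), and we include a short proof of the version we need.

**Lemma 3.1.** *The potentials $(f,g)$ of any pair $(\alpha,\beta)$ are $(1/\theta)$-Lipschitz, with $|f|\le2/\theta$ and $|g|\le1/\theta$. If $(\tilde f,\tilde g)$ are the potentials of $(\tilde\alpha,\tilde\beta)$, then*
$$\|f-\tilde f\|_\infty+\|g-\tilde g\|_\infty\le K\big(W_1(\alpha,\tilde\alpha)+W_1(\beta,\tilde\beta)\big).$$

Let $Q_{ij}=a_ib_jk_j(Y_i)$ be the Sinkhorn coupling of the covariates alone. Ideally, the joint solver would match covariates by $Q$ and responses by the true conditional potentials. This would produce the matrix
$$R_{ij}=Q_{ij}r_{ij},\qquad r_{ij}=\exp\big(f_{Y_i}(X_i)+g_{Y_j'}(X_j')+\langle X_i,X_j'\rangle/\theta\big).$$
The marginals of $R$ are only approximately correct, and $\widehat P$ is obtained from $R$ by rescaling rows and columns. The difficulty is that this rescaling problem becomes badly conditioned as $h\to0$. The next two lemmas avoid its condition number by repairing the marginals locally.

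**Lemma 3.2.** *Draw $(I,J)\sim Q$ and an independent $G\sim N(0,I_p)$, and let $Z=\frac12(Y_I+Y_J')+\frac h2G$. Given $Z=z$, the indices $I$ and $J$ are independent. Their conditional probability vectors $u^z,v^z$ satisfy*
$$\max\big\{\mathbb E|u^Z|^2,\ \mathbb E|v^Z|^2\big\}\le\frac{(1+1/h)^p}{n}.$$

**Lemma 3.3.** *Let $u,v$ be positive probability vectors, and let $\tilde r$ be a matrix with entries in $[1/\Lambda,\Lambda]$. Put*
$$\sigma^2=\sum_iu_i\Big(\sum_jv_j\tilde r_{ij}-1\Big)^2+\sum_jv_j\Big(\sum_iu_i\tilde r_{ij}-1\Big)^2.$$
*There is a nonnegative matrix $\bar r$, depending measurably on $(u,v,\tilde r)$, such that $\sum_jv_j\bar r_{ij}=\sum_iu_i\bar r_{ij}=1$ for all $i,j$, and*
$$\sum_{i,j}u_iv_j(\bar r_{ij}-\tilde r_{ij})^2\le216\,\Lambda^6\sigma^2.$$

Together they show that the solver is close to the ideal.

**Proposition 3.4.** *For every fixed design and all kernels,*
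$$\mathbb E\,D(\widehat P\|R)\le K\Big(\sum_{i,j}Q_{ij}\,\Delta(Y_i,Y_j')^2+\frac{(1+1/h)^p}{n}\Big).$$

To bound the first term, we need to know how far $Q$ moves the covariates. The following estimate has no logarithmic factor.

**Lemma 3.5.** *Every coupling $P$ satisfies*
$$\sum_{i,j}P_{ij}|Y_i-Y_j'|^2\le4W^2+9ph^2+4h^2D(P\|Q).$$

**Theorem 3.6 (Error decomposition).** *For every fixed design and all $(s,L,\eta)$-regular kernels,*
$$\frac1n\sum_i\mathbb E\,\mathrm{Err}(Y_i)\le K\Big(L^2(W^2+ph^2)^s+\frac{(1+1/h)^p}{n}+\frac1n\sum_i\big(\eta(Y_i)^2+\eta(Y_i')^2\big)\Big).$$

**Remark.** For Hölder kernels the bound has three parts: the covariate mismatch $W^{2s}$, the bias $h^{2s}$, and the variance. The mismatch term cannot be dropped. Take $p=1$, $\mathbb H=\mathbb R$, $\nu_y=\delta_y$ and $Y_i'=Y_i+w$, so that $T_\theta(y,x)=y$. The marginal constraint forces the average of $\widehat T(Y_i,X_i)$ to equal the average of the $Y_j'$. Hence the average error is at least $w^2=W^2$.

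**Geometric Interpretation.** Think of $Z$ as a meeting point placed near the middle of each matched pair of covariates. The reference and target points that visit a given meeting point are paired independently. Each meeting point therefore hosts an ordinary two-sample transport problem between responses, at temperature $\theta$. There are only about $h^{-p}$ distinguishable meeting points, so a typical one has an effective sample size of at least order $nh^p$, wherever the covariates lie. Repairing the marginals at every meeting point repairs them globally.

To pass to new covariates, we use the fact that a Gaussian mixture is, up to a fixed factor, the exponential of a convex function.

**Lemma 3.7.** *Let $\Omega\subset\mathbb R^m$ be a compact box, $A\ge1$ and $\varepsilon\in(0,1]$. Let $\mathcal C$ be the set of positive $C^1$ functions $N$ on $\Omega$ such that $|\nabla\log N|\le A/\varepsilon$ and $\log N(z)+A|z|^2/\varepsilon$ is convex. Then $\mathcal C$ is closed under positive linear combinations.*

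*Moreover, let $Z_1,\dots,Z_n$ be i.i.d. from any law $\lambda$ on $\Omega$. There is a random variable $\zeta\ge0$ with $\mathbb E\zeta\le C(\Omega,A)\,\varepsilon^{-m/2}/n$ such that*
$$\int F\,d\lambda\le\frac{2e^6}{n}\sum_iF(Z_i)+\zeta$$
*simultaneously for all $F=\min\{1,N_1/N_2\}$ with $N_1,N_2\in\mathcal C$.*

**Theorem 3.8.** *In the random design, for every law $\rho$, all $(s,L,\eta)$-regular kernels and all $h\le1$,*
$$\mathbb E\int\mathrm{Err}\,d\rho\le C_pK\Big(L^2\,\mathbb EW^{2s}+L^2h^{2s}+\frac1{nh^p}+\int\eta^2d\rho\Big).$$

### 3.2 Parameter Design

Theorem 3.8 gives a simple tuning rule. Choose $\sqrt\varepsilon$ as one would choose a regression bandwidth, and then set $t=\varepsilon/\theta$.

**Corollary 3.9.** *Fix $\theta>0$, let $t=\varepsilon/\theta$, and consider the random design with any $\rho$.*

1. *Let the kernels be $(s,L)$-Hölder and let $\varepsilon=n^{-2/(2s+p)}$. If the covariates are shared, or if $p+2s\ge4$, then*
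$$\mathbb E\int\mathrm{Err}\,d\rho\le C_pK(1+L^2)\,n^{-2s/(2s+p)}.$$
2. *If $\varepsilon\to0$ and $n\varepsilon^{p/2}\to\infty$, then $\mathbb E\int\mathrm{Err}\,d\rho\to0$ for every pair of measurable kernels.*

No estimator has a better rate. This remains true under a weaker loss and when $\rho$ and the reference are known.

**Theorem 3.10.** *Let $\rho$ be uniform, and let the covariate lists be shared or independent. Let $M$ be an integer with $1\le M\le e^{1/(\sqrt2\theta)}$ and $M<\dim\mathbb H$. There is a reference $\mu_y\equiv\mu_0$ such that*
$$\inf_{\widetilde T}\ \sup_{\nu}\ \mathbb E\iint|\widetilde T-T_\theta|^2\,d\mu_0\,d\rho\ \ge\ c_p\min\Big\{1,\ (M/n)^{2s/(2s+p)}\Big\}.$$
*The infimum is over all estimators, and the supremum is over $(s,1)$-Hölder target kernels.*

Consider an infinite-dimensional $\mathbb H$ and $\theta\le1$. The two results show that the minimax number of samples needed to reach a small squared error $\delta$ is
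$$e^{\Theta(1/\theta)}\,\delta^{-(2s+p)/(2s)},$$
up to constants that depend on $s$ and $p$. A single Sinkhorn solve attains it.

**Brenier Variant.** Now let $\mathbb H=\mathbb R^d$, and suppose that every $\mu_y$ has a Lebesgue density. The *conditional Brenier map* $T_0(y,\cdot)$ is the optimal map from $\mu_y$ to $\nu_y$ for the quadratic cost. It has a jointly measurable version (Carlier et al., 2016).

**Theorem 3.11.** *In the random design, suppose that*
$$t\to0,\qquad\varepsilon/t\to0,\qquad n\varepsilon^{(p+d)/2}\to\infty.$$
*Then $\mathbb E\iint|\widehat T-T_0|^2\,d\mu_y\,d\rho\to0$ for every $\rho$ and every measurable target kernel.*

For example, $t=n^{-1/(2p+2d)}$ and $\varepsilon=t^2$ work for all distributions. The ratio $\varepsilon/t$ determines what is learned. A vanishing ratio gives $T_0$, while a constant ratio gives $T_\theta$. The latter covers the choice $\varepsilon=t/5$ used in some experiments of Baptista et al. (2025a).

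## 4 Related Work

**Conditional Transport.** Carlier et al. (2010) proved that optimal maps for degenerating quadratic costs converge to the Knothe–Rosenblatt rearrangement. Bonnotte (2013) studied the smoothness of this limit on the torus, and Baptista et al. (2025b) extended the limit to soft marginal constraints. These are population results. Hosseini et al. (2025) developed conditional transport on function spaces. Al-Jarrah et al. (2025) bounded the error of estimators that optimize a dual potential over a function class. Lin et al. (2025) used a covariate penalty to estimate transport values for causal bounds, under curvature conditions on the joint potential.

The closest work is Baptista et al. (2025a), to whom the estimator is due. To our knowledge, ours are the first nonparametric guarantees for it. One could instead bin the covariates and solve a separate problem in each bin. The joint solver is harder to analyze because it may move mass between covariates in a way that depends on the responses.

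**Statistical Entropic Transport.** Pooladian and Niles-Weed (2021) studied the entropic map as an estimator of the Brenier map. Rigollet and Stromme (2022) proved dimension-free rates at fixed regularization. We borrow their idea of evaluating the empirical problem at the population potentials and using (1) to center the errors. In our setting the regularization of the joint problem vanishes with $n$. Lemmas 3.2 and 3.3 confine the exponential factor to $1/\theta$, so that the bandwidth costs only $h^{-p}$.

**Proof Techniques.** The comparison of $\widehat P$ with another coupling uses the Pythagorean identity of Csiszár (1975). The independence in Lemma 3.2 is an instance of the Markov property of Schrödinger bridges (Léonard, 2014). The integral in its proof is the Gaussian Shtarkov integral (see Mourtada, 2023). Lemma 3.3 is a quadratic counterpart of the $\ell_1$ rounding step of Altschuler et al. (2017), and the quadratic error is what gives the fast rate. Lemma 3.5 uses Shannon's lower bound from rate–distortion theory. Lemma 3.7 rests on the entropy bound of Bronshtein (1976), which Chizat et al. (2020) applied to transport costs. Part 2 of Corollary 3.9 follows the approximation scheme of Stone (1977).

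## 5 Conclusion

We have analyzed conditional transport estimation by one rescaled Sinkhorn solve. At a fixed temperature, the estimator attains the minimax rate of scalar regression on the covariates, whatever the dimension of the response. As the temperature vanishes, it is consistent for the conditional Brenier map of every bounded finite-dimensional target. Our rates are limited to bounded responses and to smoothness $s\le1$. Unbounded references, higher smoothness, and sharp rates for irregular conditional Brenier maps are not covered.

## Appendix A: Missing Proofs

Throughout, $B=1/\theta$. Except in Lemma 3.3, where $\Lambda\ge1$ is arbitrary, we set $\Lambda=e^{4B}$. We use the elementary inequalities
$$\sum_{i,j}\big(\sqrt{P_{ij}}-\sqrt{R_{ij}}\big)^2\le D(P\|R)\le\sum_{i,j}\frac{(P_{ij}-R_{ij})^2}{R_{ij}}.\tag{3}$$
Call a matrix *additive* if it is the sum of a function of $i$ and a function of $j$. An additive matrix has the same integral against every coupling.

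### Proof of Lemma 3.1

Let $S_\beta g(x)=-\log\int e^{g(x')+B\langle x,x'\rangle}d\beta(x')$. Equation (1) says that $f=S_\beta g$ and $g=S_\alpha f$. Since $\mathcal X$ is the unit ball, both functions are $B$-Lipschitz. From $g(0)=0$ we get $|g|\le B$, and hence $|f|\le2B$.

For $\tau\in[0,1]$, let $\pi_{\tau,x}$ be the probability measure proportional to $\exp(\tau g+(1-\tau)\tilde g+B\langle x,\cdot\rangle)\,\beta$. The exponent has oscillation at most $4B$, so $\pi_{\tau,x}\ge\beta/\Lambda$. Differentiating in $\tau$ gives
$$S_\beta g(x)-S_\beta\tilde g(x)=-\int_0^1\!\!\int(g-\tilde g)\,d\pi_{\tau,x}\,d\tau.$$
The common part $\beta/\Lambda$ contributes a constant in $x$. Therefore
$$\operatorname{osc}(S_\beta g-S_\beta\tilde g)\le(1-1/\Lambda)\operatorname{osc}(g-\tilde g).$$
The Lipschitz constant of $e^{\tilde g+B\langle x,\cdot\rangle}$ is at most $2B\Lambda$ times its infimum. Thus $\|S_\beta\tilde g-S_{\tilde\beta}\tilde g\|_\infty\le2B\Lambda W_1(\beta,\tilde\beta)$, and
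$$\operatorname{osc}(f-\tilde f)\le(1-1/\Lambda)\operatorname{osc}(g-\tilde g)+4B\Lambda W_1(\beta,\tilde\beta).$$
The same inequality holds with the two sides of the problem exchanged. Adding the two gives
$$\operatorname{osc}(f-\tilde f)+\operatorname{osc}(g-\tilde g)\le4B\Lambda^2\big(W_1(\alpha,\tilde\alpha)+W_1(\beta,\tilde\beta)\big).$$
Since $g(0)=\tilde g(0)$, we have $\|g-\tilde g\|_\infty\le\operatorname{osc}(g-\tilde g)$. Finally, $\|f-\tilde f\|_\infty\le\|g-\tilde g\|_\infty+2B\Lambda W_1(\beta,\tilde\beta)$. ∎

### Proof of Lemma 3.2

Let $\gamma$ be the density of $N(0,\frac{h^2}4I_p)$. By the parallelogram law, the joint density of $(I,J,Z)$ is
$$Q_{ij}\,\gamma\Big(z-\frac{Y_i+Y_j'}2\Big)=\text{const}\cdot a_ie^{-|z-Y_i|^2/h^2}\cdot b_je^{-|z-Y_j'|^2/h^2}.$$
This proves the conditional independence.

Let $\omega$ be the density of $Z$. The midpoints lie in $\mathcal Y$, and each row of $Q$ sums to $1/n$. Hence $\omega(z)u_i^z\le\frac1n\sup_{w\in\mathcal Y}\gamma(z-w)$ for every $i$. Using $|u^z|^2\le\max_iu_i^z$ and integrating one coordinate at a time,
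$$\mathbb E|u^Z|^2\le\frac1n\int\sup_{w\in\mathcal Y}\gamma(z-w)\,dz=\frac1n\Big(1+\frac{\sqrt{2/\pi}}h\Big)^p.$$
The argument for $v^Z$ is the same. ∎

### Proof of Lemma 3.3

Let $\xi=\tilde r-1$, so that $|\xi_{ij}|\le\Lambda$. Let $\|\cdot\|$ be the norm of $L^2(u\otimes v)$. Write $\xi_{i\cdot}$, $\xi_{\cdot j}$ and $\xi_{\cdot\cdot}$ for the weighted row, column and total means. The orthogonal projection onto additive matrices is $(\Pi\xi)_{ij}=\xi_{i\cdot}+\xi_{\cdot j}-\xi_{\cdot\cdot}$, and $\|\Pi\xi\|^2=\sigma^2-\xi_{\cdot\cdot}^2\le\sigma^2$.

If $\sigma^2>1/(216\Lambda^4)$, take $\bar r\equiv1$. Then $\|\bar r-\tilde r\|^2\le\Lambda^2\le216\Lambda^6\sigma^2$.

Otherwise let $\tau=1/(6\Lambda)$, so that $\sigma^2\le\tau^3/\Lambda$. Call a row or column *bad* if its mean exceeds $\tau$ in absolute value. By Markov's inequality, the bad rows and columns have total weight at most $\sigma^2/\tau^2$. Let $\xi'$ be $\xi$ with all bad rows and columns set to zero, and define
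$$\bar r=1+\xi'-\Pi\xi'.$$
All row and column means of $\bar r$ equal one.

Every row or column mean of $\xi'$ has absolute value at most $\tau+\Lambda\sigma^2/\tau^2\le2\tau$. So $|\Pi\xi'|\le6\tau=1/\Lambda$ entrywise. Since $1+\xi'\ge1/\Lambda$, the matrix $\bar r$ is nonnegative.

Lastly, $\bar r-\tilde r=(\mathrm{Id}-\Pi)(\xi'-\xi)-\Pi\xi$ is an orthogonal decomposition. Thus
$$\|\bar r-\tilde r\|^2\le\|\xi'-\xi\|^2+\sigma^2\le\Lambda^2\sigma^2/\tau^2+\sigma^2\le37\Lambda^4\sigma^2.\qquad∎$$

### Proof of Proposition 3.4

The matrix $\log(\widehat P/R)$ is additive. Hence every coupling $P$ satisfies
$$D(P\|R)=D(P\|\widehat P)+D(\widehat P\|R)\ge D(\widehat P\|R).\tag{4}$$
It is therefore enough to construct one coupling that is close to $R$.

Define $\tilde r_{ij}=r_{\mu_{Y_i},\nu_{Y_j'}}(X_i,X_j')$. By Lemma 3.1, both $r_{ij}$ and $\tilde r_{ij}$ lie in $[1/\Lambda,\Lambda]$. Compare the first potential of $(\mu_{Y_i},\nu_{Y_j'})$ with $f_{Y_i}$, and its second potential with $g_{Y_j'}$. The same lemma gives
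$$|\tilde r_{ij}-r_{ij}|\le K\Delta(Y_i,Y_j').\tag{5}$$

Given $X_i$, the variables $(\tilde r_{ij})_j$ are independent, and by (1) they have mean one. The same holds for $(\tilde r_{ij})_i$ given $X_j'$.

For each $z$, apply Lemma 3.3 to $(u^z,v^z,\tilde r)$. This gives a matrix $\bar r^z$ and a number $\sigma^2(z)$. The vectors $u^z,v^z$ depend only on the covariates, so averaging over the responses gives
$$\mathbb E\,\sigma^2(z)\le\Lambda^2\big(|u^z|^2+|v^z|^2\big).\tag{6}$$

Let $\mathbb E_Z$ denote integration over $Z$ alone, and set
$$P_{ij}=\mathbb E_Z\big[u_i^Zv_j^Z\bar r_{ij}^Z\big].$$
Its row sums are $\mathbb E_Zu_i^Z=1/n$, and likewise for its columns, so $P$ is a coupling. By Lemma 3.2, $Q_{ij}=\mathbb E_Z[u_i^Zv_j^Z]$. The Cauchy–Schwarz inequality then yields
$$\sum_{i,j}\frac{(P_{ij}-Q_{ij}\tilde r_{ij})^2}{Q_{ij}}\le\mathbb E_Z\sum_{i,j}u_i^Zv_j^Z(\bar r^Z_{ij}-\tilde r_{ij})^2\le216\Lambda^6\,\mathbb E_Z\sigma^2(Z).$$
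By (3), (4) and $R\ge Q/\Lambda$,
$$D(\widehat P\|R)\le2\Lambda\sum_{i,j}\frac{(P_{ij}-Q_{ij}\tilde r_{ij})^2}{Q_{ij}}+2\Lambda\sum_{i,j}Q_{ij}(\tilde r_{ij}-r_{ij})^2.$$
Take expectations and apply (5), (6) and Lemma 3.2. ∎

### Proof of Lemma 3.5

For $(I,J)\sim P$, let $V(P)=\mathbb E|Y_I-Y_J'|^2$ and
$$\mathcal J(P)=\frac{V(P)}{2h^2}+\mathrm{MI}(I;J)=\sum_{i,j}P_{ij}\log\frac{n^2P_{ij}}{k_j(Y_i)},$$
where $\mathrm{MI}$ is mutual information. The matrix $\log(Q_{ij}/k_j(Y_i))$ is additive, so $\mathcal J(P)=\mathcal J(Q)+D(P\|Q)$. In particular, $Q$ minimizes $\mathcal J$.

Let $U=Y_I+hG$ with an independent standard Gaussian $G$, and let $\mathsf h$ denote differential entropy. The number $\iota=\mathrm{MI}(I;U)=\mathsf h(U)-\frac p2\log(2\pi eh^2)$ does not depend on $P$. By data processing and the Gaussian maximum entropy bound,
$$\mathrm{MI}(I;J)\ge\mathrm{MI}(U;J)\ge\mathsf h(U)-\mathsf h(U-Y_J')\ge\iota-\frac p2\log\Big(1+\frac{V(P)}{ph^2}\Big).$$

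Next we bound $\mathcal J(Q)$ by exhibiting a competitor. Given $U$, draw $\tilde I$ independently from the posterior law of $I$. Then $\tilde I$ is uniform, and
$$\mathbb E|Y_I-Y_{\tilde I}|^2=2\,\mathbb E\big|Y_I-\mathbb E[Y_I\mid U]\big|^2\le2ph^2.$$
Let $\tilde J$ be the partner of $\tilde I$ in a matching that attains $W$. The law of $(I,\tilde J)$ is a coupling. Its mutual information is at most $\iota$, and its mean squared displacement is at most $2W^2+4ph^2$. Hence $\mathcal J(Q)\le\iota+(2W^2+4ph^2)/(2h^2)$.

Combining the two bounds,
$$V(P)\le2W^2+4ph^2+2h^2D(P\|Q)+ph^2\log\Big(1+\frac{V(P)}{ph^2}\Big).$$
Apply $\log(1+x)\le(1+x)/2$ and rearrange. ∎

### Proof of Theorem 3.6

We first prove a bound that holds at every $y\in\mathcal Y$. Define
$$Q_j(y)=\frac{b_jk_j(y)}{\sum_lb_lk_l(y)},\qquad\hat w_j(y)=\hat b_jk_j(y),\qquad w_j^*(y)=b_je^{g_{Y_j'}(X_j')}k_j(y).$$
Note that $Q_j(Y_i)=nQ_{ij}$. Let $T^*$ be given by (2) with $w^*_j(y)$ in place of $\hat w_j(y)$.

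*Step 1: comparing $\widehat T$ with $T^*$.* For positive vectors $w,w'$, put
$$\mathsf H(w,w')=1-\frac{\big(\sum_j\sqrt{w_jw_j'}\big)^2}{\sum_jw_j\sum_lw_l'}=\frac{\sum_{j,l}\big(\sqrt{w_jw_l'}-\sqrt{w_lw_j'}\big)^2}{2\sum_jw_j\sum_lw_l'}.\tag{7}$$
The second equality is Lagrange's identity. This quantity lies in $[0,1]$ and is unchanged when either vector is multiplied by a positive scalar. It has three further properties.

- (a) By Cauchy–Schwarz, the normalized vectors are at $\ell_1$ distance at most $2\sqrt{\mathsf H}$.
- (b) We have $(\sum_jw_j)\,\mathsf H=\min_c\sum_j(\sqrt{w_j}-c\sqrt{w_j'})^2\le\sum_j(\sqrt{w_j}-\sqrt{w_j'})^2$.
- (c) Multiplying both $w_j$ and $w_j'$ by a common factor in $[e^{-B},e^B]$, which may depend on $j$, changes $\mathsf H$ by a factor of at most $\Lambda$. This follows from the last expression in (7).

Let $H(y)=\mathsf H(\hat w(y),w^*(y))$. By (a) and (c),
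$$\sup_x|\widehat T(y,x)-T^*(y,x)|^2\le4\Lambda H(y).$$
Up to scalars, row $i$ of $\widehat P$ and row $i$ of $R$ are $\hat w(Y_i)$ and $w^*(Y_i)$ multiplied entrywise by $e^{B\langle X_i,X_j'\rangle}$. So (b), (c) and (3) give
$$\frac1n\sum_iH(Y_i)\le\Lambda\,D(\widehat P\|R).\tag{8}$$

*Step 2: comparing $T^*$ with $T_\theta$.* Let $\Phi(x)=\bigoplus_{l\ge0}\sqrt{B^l/l!}\;x^{\otimes l}$, so that $\langle\Phi(x),\Phi(x')\rangle=e^{B\langle x,x'\rangle}$. On $\mathcal X$, its squared norm is at most $e^B$, and its squared Lipschitz constant is at most $(B+B^2)e^B$. Hence the Hilbert-valued map $\Psi(x')=\Phi(x')\otimes(1,x')$ is bounded by $K$ and $K$-Lipschitz. Set
$$\mathsf m(y)=\int e^{g_y}\Psi\,d\nu_y,\qquad\mathsf m^*(y)=\sum_jQ_j(y)\,e^{g_{Y_j'}(X_j')}\Psi(X_j').$$
Contracting $\mathsf m(y)$ with $\Phi(x)$ gives the denominator and the numerator in
$$T_\theta(y,x)=\frac{\int x'e^{g_y(x')+B\langle x,x'\rangle}d\nu_y(x')}{\int e^{g_y(x')+B\langle x,x'\rangle}d\nu_y(x')}.$$
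Contracting $\mathsf m^*(y)$ does the same for $T^*(y,x)$. Both denominators are at least $e^{-2B}$, and both ratios have norm at most one. It follows that
$$\sup_x|T^*(y,x)-T_\theta(y,x)|\le K|\mathsf m^*(y)-\mathsf m(y)|.$$

The summands of $\mathsf m^*(y)$ are independent. Its mean is $\sum_jQ_j(y)\,\mathsf m(Y_j')$, and its variance is at most $K\sum_jQ_j(y)^2$. Lemma 3.1 and the Lipschitz property of $e^{g_y}\Psi$ give $|\mathsf m(y)-\mathsf m(y')|\le K\Delta(y,y')$. With Step 1 and Jensen's inequality, we obtain for every $y$
$$\mathbb E\,\mathrm{Err}(y)\le K\Big(\mathbb EH(y)+\sum_jQ_j(y)^2+\sum_jQ_j(y)\Delta(y,Y_j')^2\Big).\tag{9}$$

*Step 3: averaging over the design.* In the notation of Lemma 3.2, the vector $(Q_j(Y_i))_j$ is the law of $J$ given $I=i$. By conditional independence it equals $\mathbb E[v^Z\mid I=i]$. Jensen's inequality gives
$$\frac1n\sum_{i,j}Q_j(Y_i)^2\le\mathbb E|v^Z|^2\le\frac{(1+1/h)^p}n.\tag{10}$$
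By regularity, the concavity of $x\mapsto x^s$, and Lemma 3.5 with $P=Q$,
$$\sum_{i,j}Q_{ij}\Delta(Y_i,Y_j')^2\le3L^2(4W^2+9ph^2)^s+\frac3n\sum_i\big(\eta(Y_i)^2+\eta(Y_i')^2\big).\tag{11}$$
Average (9) over $y=Y_1,\dots,Y_n$. The theorem follows from (8), Proposition 3.4, (10) and (11). ∎

### Proof of Lemma 3.7

Sums of log-convex functions are log-convex. The logarithmic gradient of a sum is a convex combination of the logarithmic gradients of its terms. These two facts prove the closure property.

Fix $z_0\in\Omega$ and let $\ell_0=2A\operatorname{diam}(\Omega)/\varepsilon$. The oscillation of $\log(N_1/N_2)$ is at most $\ell_0$. Write $\ell=\log(N_1/N_2)(z_0)$.

We may assume that $|\ell|\le\ell_0$. Indeed, if $\ell>\ell_0$, then rescaling $N_1$ to make $\ell=\ell_0$ leaves $F\equiv1$ unchanged. If $\ell<-\ell_0$, then $F=cF_0$, where $c<1$ and $F_0$ corresponds to $\ell=-\ell_0$. The claim for $F_0$ then implies the claim for $F$.

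We use the following theorem of Bronshtein (1976). On a box in $\mathbb R^m$, the convex functions with given bounds on their values and Lipschitz constants have a uniform $\varepsilon$-net of log-cardinality $O(\varepsilon^{-m/2})$. It applies to the functions
$$z\mapsto\varepsilon\big(\log N(z)-\log N(z_0)\big)+A|z|^2,\qquad N\in\mathcal C,$$
with bounds that depend only on $\Omega$ and $A$. The net determines $\log N-\log N(z_0)$ to within $1$.

Use this net for $N_1$ and $N_2$, and round $\ell$ to an integer. We obtain a deterministic finite family $\mathcal G$ of $[0,1]$-valued functions with $\log|\mathcal G|\le C(\Omega,A)\varepsilon^{-m/2}$. For each $F$, some $\bar F\in\mathcal G$ satisfies $e^{-3}\bar F\le F\le e^3\bar F$. Add the zero function to $\mathcal G$, and define
$$\zeta=2e^3\max_{\bar F\in\mathcal G}\Big(\frac12\int\bar F\,d\lambda-\frac1n\sum_i\bar F(Z_i)\Big).$$
The claimed inequality holds with this $\zeta$.

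Since $e^{-x}\le1-x/2$ on $[0,1]$, each $\bar F$ satisfies $\mathbb E\exp\big(\frac n2\int\bar F\,d\lambda-\sum_i\bar F(Z_i)\big)\le1$. Summing over $\mathcal G$ and applying Jensen's inequality gives $\mathbb E\zeta\le2e^3\log|\mathcal G|/n$. ∎

### Proof of Theorem 3.8

Inequality (9) holds conditionally on the covariates. Define
$$F_1=H,\qquad F_2(y)=\sum_jQ_j(y)^2,$$
$$F_3(y)=\min\Big\{1,\ \sum_jQ_j(y)\Big(L^2\big(h^2+|y-Y_j'|^2\big)^s+\eta(Y_j')^2\Big)\Big\}.$$
By regularity and $\Delta\le4$, the last sum in (9) is at most $3\eta(y)^2+16F_3(y)$. Therefore
$$\mathbb E\int\mathrm{Err}\,d\rho\le K\,\mathbb E\int(F_1+F_2+F_3+\eta^2)\,d\rho.$$

We check that Lemma 3.7 applies with $\Omega=\mathcal Y$, $\varepsilon=h^2$ and $A=2\sqrt p$. The functions $k_j$ and $k_jk_l$ belong to $\mathcal C$. So does $k_j(y)(h^2+|y-Y_j'|^2)^s$, because $\log(h^2+|\cdot|^2)$ has gradient of norm at most $1/h$ and Hessian at least $-I_p/(4h^2)$.

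Thus $F_2$ and $F_3$ have the required form. By (7), $F_1$ is a ratio of nonnegative combinations of the functions $k_jk_l$. So it also has the required form, unless it vanishes identically. The lemma is uniform over $F$, so the dependence of these functions on the data does not matter. We get
$$\mathbb E\int F_l\,d\rho\le2e^6\,\mathbb E\,\frac1n\sum_iF_l(Y_i)+\frac{C_p}{nh^p},\qquad l=1,2,3.$$

The expected sample average of $F_1$ is bounded by (8), Proposition 3.4 and (11). The sample average of $F_2$ is bounded by (10). By concavity and Lemma 3.5, that of $F_3$ is at most
$$L^2(4W^2+10ph^2)^s+\frac1n\sum_j\eta(Y_j')^2.$$
Take expectations over the covariates and use $(1+1/h)^p\le2^ph^{-p}$. ∎

### Proof of Corollary 3.9

For a law on $[0,1]^p$, Theorem 1 of Fournier and Guillin (2015) bounds the expected squared $W_2$ distance to its empirical measure. The bound is $C_pn^{-1/2}$ for $p<4$, $C_pn^{-1/2}\log(1+n)$ for $p=4$, and $C_pn^{-2/p}$ for $p>4$. By the triangle inequality, $\mathbb EW^2$ obeys the same bounds.

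*Part 1.* With shared covariates, $W=0$. If $p+2s\ge4$, the bounds above give $\mathbb EW^{2s}\le(\mathbb EW^2)^s\le C_pn^{-2s/(2s+p)}$ whenever $p\ne4$.

For $p=4$, the logarithm is absorbed at the price of a constant that may depend on $s$. To remove this dependence, let $W_h$ be the distance $W$ after rounding all covariates to a dyadic grid of side between $h/2$ and $h$. Then $W\le W_h+4h$. Matching mass greedily from fine cubes to coarse cubes gives the standard multiscale bound
$$\mathbb EW_h^2\le C\sum_{l\le1+\log_2(1/h)}4^{-l}\sqrt{16^l/n}\le Cn^{-1/2}\log(2/h).$$
Here $n^{-1/2}=h^{2+s}$ and $h^s\log(2/h)\le C/s$. Hence $(\mathbb EW^2)^s\le(C/s)^sh^{2s}\le C'h^{2s}$.

In all cases, Theorem 3.8 with $\eta=0$ and $h=n^{-1/(2s+p)}$ gives the claim.

*Part 2.* Fix $\delta>0$. The map $y\mapsto(\mu_y,\nu_y)$ is Borel and takes values in a separable metric space. By Lusin's theorem, it is continuous on a compact set $E$ with $\rho(E^c)\le\delta^2$. Choose $\tau>0$ such that $\Delta(y,y')\le\delta$ whenever $y,y'\in E$ and $|y-y'|\le\tau$.

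The kernels are then $(1,4/\tau,\eta)$-regular with $\eta=\delta+4\cdot\mathbf 1_{E^c}$, and $\int\eta^2d\rho\le25\delta^2$. By Theorem 3.8, the limit superior of the risk is at most $C_pK\delta^2$. Let $\delta\to0$. ∎

### Proof of Theorem 3.10

*A reduction to regression.* Take orthonormal vectors $e_0,\dots,e_M$, and let $\mu_0$ be uniform on $\{e_1,\dots,e_M\}$. Given $m:\mathcal Y\to[-\frac14,\frac14]^M$, let $\nu_y$ be the law of $(e_U+\xi e_0)/\sqrt2$. Here $U$ is uniform on $\{1,\dots,M\}$, and $\xi\in\{\pm1\}$ has conditional mean $m_U(y)$.

Put $\kappa=e^{B/\sqrt2}$, so that $\kappa\ge M$. The density
$$r\big(e_l,(e_{l'}\pm e_0)/\sqrt2\big)=\frac{M\kappa^{\mathbf 1\{l=l'\}}}{\kappa+M-1}$$
has the required form and the correct marginals. It is therefore the optimal one, and
$$\big(\langle T_\theta(y,e_l),e_0\rangle\big)_{l\le M}=\frac{\mathsf A\,m(y)}{\sqrt2},\qquad\mathsf A=\frac{(\kappa-1)I_M+\mathbf 1\mathbf 1^\top}{\kappa+M-1}.$$
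If $M=1$, then $\mathsf A=1$. If $M\ge2$, its least eigenvalue is at least $(M-1)/(2M-1)\ge1/3$. By inverting $\mathsf A$, any estimator $\widetilde T$ yields an estimator $\tilde m$ with
$$\frac1M\int|\tilde m-m|^2\,d\rho\le18\iint|\widetilde T-T_\theta|^2\,d\mu_0\,d\rho.\tag{12}$$

*Assouad's argument.* Let $N=\lceil(n/M)^{1/(2s+p)}\rceil$, and split $\mathcal Y$ into $N^p$ equal cubes. For each cube $c$, let $\varphi_c(y)=\frac14\operatorname{dist}(y,\mathbb R^p\setminus c)^s$. In $L^2(\rho)$,
$$2^{-p-8}N^{-2s-p}\le\|\varphi_c\|^2\le\tfrac1{16}N^{-2s-p}.$$
Set $m_l=\sum_c\omega_{l,c}\varphi_c$ with independent uniform signs $\omega_{l,c}$. Then $|m_l(y)-m_l(y')|\le\frac12|y-y'|^s$, so the kernel $\nu$ is $(s,1)$-Hölder.

Two laws on $\{\pm1\}$ with means $\pm x$, where $|x|\le\frac14$, have KL divergence at most $5x^2$. The reference sample carries no information about the signs. Flipping one sign therefore changes the law of the data by a KL divergence of at most $5n\|\varphi_c\|^2/M\le5/16$. By Pinsker's inequality, the total variation distance is at most $1/2$.

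For any $\tilde m_l$ we have
$$\int_c(\tilde m_l-\varphi_c)^2d\rho+\int_c(\tilde m_l+\varphi_c)^2d\rho\ge2\|\varphi_c\|^2.$$
So each pair $(l,c)$ contributes at least $\|\varphi_c\|^2/2$ to the Bayes risk of $\int|\tilde m-m|^2d\rho$. There are $MN^p$ pairs. The left side of (12) thus has Bayes risk at least $2^{-p-9}N^{-2s}$. Since $N\le2\max\{1,(n/M)^{1/(2s+p)}\}$, the theorem follows. ∎

### Proof of Theorem 3.11

Write $\mu(dy,dx)=\rho(dy)\mu_y(dx)$, and define $\nu$ in the same way. Let
$$\mathrm{Cor}(P)=\sum_{i,j}P_{ij}\langle X_i,X_j'\rangle,\qquad\mathrm{OPT}=\int\langle x,T_0(y,x)\rangle\,d\mu.$$
The hypotheses imply that $h\to0$ and $nh^p\to\infty$. We also have $\mathbb EW^2\to0$.

*Step 1: the covariates barely move.* The coupling $\widehat P$ minimizes $D(P\|Q)-\mathrm{Cor}(P)/\theta$. Comparing it with $Q$ and using $|\mathrm{Cor}|\le1$ gives $D(\widehat P\|Q)\le2/\theta$. By Lemma 3.5,
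$$\sum_{i,j}\widehat P_{ij}|Y_i-Y_j'|^2\le4W^2+9p\varepsilon+8t,$$
which tends to zero in probability.

*Step 2: the responses are matched almost optimally.* Fix $\theta_0>0$. Let $P^0$ and $\widehat T^0$ be the Sinkhorn plan and the map (2) with the same $h$ and with temperature $\theta_0$. As in Step 1, $D(P^0\|Q)\le2/\theta_0$. The optimality of $\widehat P$ gives
$$\mathrm{Cor}(\widehat P)\ge\mathrm{Cor}(P^0)-2\theta/\theta_0.$$
Moreover, $\mathrm{Cor}(P^0)=\frac1n\sum_i\langle X_i,\widehat T^0(Y_i,X_i)\rangle$. Apply Theorem 3.6 at temperature $\theta_0$, with the function $\eta$ from the proof of Corollary 3.9. With the law of large numbers, this shows that $\mathrm{Cor}(P^0)\to\int\langle x,T_{\theta_0}\rangle\,d\mu$ in probability.

For compactly supported marginals, every weak limit point of the entropic plans as $\theta_0\to0$ is an optimal plan (Nutz, 2021). Apply this at each $y$ and use dominated convergence. We get $\int\langle x,T_{\theta_0}\rangle\,d\mu\to\mathrm{OPT}$ as $\theta_0\to0$. Hence $(\mathrm{OPT}-\mathrm{Cor}(\widehat P))_+\to0$ in probability.

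*Step 3: the plan converges.* Regard $\widehat P$ as a law of $(y,x,y',x')$ on the compact space $(\mathcal Y\times\mathcal X)^2$. Its two marginals converge weakly in probability to $\mu$ and $\nu$.

Consider any law with marginals $\mu$ and $\nu$ under which $y=y'$ almost surely and $\mathbb E\langle x,x'\rangle\ge\mathrm{OPT}$. It disintegrates into optimal plans between $\mu_y$ and $\nu_y$ for $\rho$-almost every $y$. By Brenier's theorem, it must be the law of $(y,x,y,T_0(y,x))$ under $\mu$. All the defining conditions are closed under weak limits. By compactness and Steps 1 and 2, $\widehat P$ converges weakly in probability to this law.

*Step 4: new points.* Fix $\delta\in(0,1)$ and let $\Omega=\mathcal Y\times[-1,1]^d$. Choose a smooth map $S:\Omega\to\mathcal X$ with $\|S-T_0\|^2_{L^2(\mu)}\le\delta$. For $z=(y,x)\in\Omega$, let $\pi_j(z)$ be the normalized weights in (2), and define
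$$F(z)=\frac15\sum_j\pi_j(z)\big(\delta+|X_j'-S(z)|^2\big).$$
Then $F\le1$, and $|\widehat T-S|^2\le5F$ by Jensen's inequality.

For large $n$ we have $t\le1$, so $B\le1/\varepsilon$. The first two derivatives of $z\mapsto\log(\delta+|x'-S(z)|^2)$ are bounded uniformly over $x'\in\mathcal X$. Hence Lemma 3.7 applies to $F$ in dimension $p+d$, with a constant $A$ that does not depend on $n$. It gives
$$\mathbb E\|\widehat T-S\|^2_{L^2(\mu)}\le2e^6\,\mathbb E\sum_{i,j}\widehat P_{ij}\big(\delta+|X_j'-S(Y_i,X_i)|^2\big)+\frac{5\,C(\Omega,A)}{n\varepsilon^{(p+d)/2}}.$$
By Step 3 and bounded convergence, the expectation on the right tends to $\delta+\|T_0-S\|^2_{L^2(\mu)}\le2\delta$. The last term tends to zero by hypothesis. Therefore
$$\limsup_{n\to\infty}\ \mathbb E\|\widehat T-T_0\|^2_{L^2(\mu)}\le(8e^6+2)\,\delta.$$
Since $\delta$ was arbitrary, the theorem follows. ∎
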